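\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\D{\mathbb{D}}
\def\K{\mathcal{K}}
\def\Q{\mathcal{Q}}
\def\V{\mathcal{V}}
\def\TV{\mathrm{TV}}
\def\eps{\varepsilon}

\title{Beyond Typical Prompts in Smooth Latent-Task Language Models:\\
The Pretraining Cost of Comprehension, In-Context Learning,\\ and Chain-of-Thought}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian theories of prompting need a pretrained model to agree with the language distribution on prompts that almost never occur in its corpus. This agreement is usually assumed, and a recent proof of it takes a corpus exponential in the document length $n$. We determine its cost when each document comes from one of at most $k$ latent tasks. The tasks have prior mass at least $1/(2k)$, may be arbitrarily close, and belong to a fixed, known, analytic and identifiable family of autoregressive models. We address three questions: (1) \textit{How many documents make a model accurate on every prompt?} (2) \textit{Which prompts are understood after polynomially many documents?} (3) \textit{How fast does the pretraining error fall on prompts that switch between tasks, as Chain-of-Thought prompts do?}

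For every such family, a small constant error on all prompts shorter than $n$ takes $\exp\big(\Theta(n^{1/3}\log^{2/3}k)\big)$ documents when $\sqrt n\le k\le e^{cn}$. For fixed $k$ it takes $n^{2k-3}$ documents, up to logarithms. Polynomially many documents suffice for all such prompts of task ambiguity below $\exp(-C\sqrt{n\log k})$. If the context resets exactly between demonstrations, the minimax squared error on random task-switching prompts is of order $\min\{1,\log^2k/\log^{3/2}N\}$, for corpus sizes $N$ between $(k\log n)^C$ and $\exp(c\min\{k,n,n^{1/3}\log^{2/3}k\})$. On single-task prompts it is at most $k^2/N$, up to logarithms. The lower bounds hold for all learners. The upper bounds are attained by minimizing the next-token loss over task mixtures.
\end{abstract}

\section{Introduction}
A Large Language Model (LLM) is trained on documents and used on prompts, and the two need not look alike. An In-Context Learning (ICL) prompt lists hand-picked examples. A Chain-of-Thought (CoT) prompt moves from one kind of step to another. The latent-task theory of prompting \citep{xie,wies,jiang} treats such inputs in two steps. It first applies Bayes' rule to the true document distribution $q$, which is a mixture over tasks. It then replaces $q$ by the pretrained model $\hat p$.

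The second step does not follow from a small training loss alone. That loss weights each context by its probability under $q$, and a whole family of prompts of length $n$ can have probability $e^{-\Omega(n)}$. \citet{jiao} take up this issue directly. For a sufficiently wide Transformer with vocabulary $\V$, trained on $N$ documents of length $n$, they bound the error on \emph{every} prompt by a quantity of order $|\V|^{n+2}/(Nn)^{1/4}$. This term enters their results on comprehension, ICL and CoT alike. It is small only when the corpus is larger than the set of all possible contexts.

One might hope that the latent structure makes a polynomial corpus enough. We show that, for many smooth tasks, the truth lies strictly between polynomial and exponential, and we determine it. The reason is a difference of scales. One document locates its task to within about $n^{-1/2}$. A prompt that mixes two tasks is typical of neither, and its likelihood changes by a constant factor when a task moves by only $1/n$. To answer such a prompt, the learner must find the edge of the task set far more precisely than any one document shows it. We compute the best precision available from $N$ documents, and derive from it our results on all three kinds of prompting.

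\subsection{Related Works}
\paragraph{Pretraining Error in Bayesian Theories of Prompting}
\citet{xie} and \citet{jiang} analyze prompting with $\hat p=q$. \citet[Assumption 1]{wies} postulate a learner that is accurate on all prompts after polynomially many examples. \citet{zhang} and \citet{hu} bound an average pretraining error and transfer it to prompts through a bound on a density ratio. Such a ratio can be exponentially large for the prompts studied here. The closest work is \citet{jiao}, from which we take the uniform error criterion, the definition of ambiguity, and the view of CoT as a shift from single tasks to task sequences. Their bound does not assume smooth tasks, and ours do.

\paragraph{Rates on the Training Distribution}
Upper and lower bounds for next-token learning under the training distribution are given by \citet{xu} and \citet{cao}. \citet{hanneke} study learning from chains of thought drawn from the test distribution. These criteria give little weight to rare prompts. In another direction, \citet{genewein} and \citet{tong} examine what an exact Bayesian predictor can and cannot be prompted to do. We ask how much data it takes to reproduce that predictor.

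\paragraph{Mixtures and Deconvolution}
An exponent of the same form as ours governs noisy population recovery \citep{psw,de}. There one estimates the mass of a binary string from samples with flipped bits. Our problem has unknown task locations, general dependence on the history, and a ratio of two very small probabilities as its target. It is also related to estimating the endpoint of a distribution under noise \citep{gt}. Moment matching and polynomial interpolation are standard tools for finite mixtures \citep{hk,wy}, and we use both. Inequalities between average-case distances of Gaussian mixtures are proved by \citet{jpw} and \citet{jg}. Our comparison inequality bounds a worst-case likelihood ratio.

\paragraph{Summary of Research Gap}
To our knowledge, the cost of accuracy on all prompts had no subexponential upper bound for general families of unseparated tasks, and no lower bound showing that smooth, balanced tasks can need a superpolynomial corpus.

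\subsection{Contributions}
All results assume a fixed smooth and identifiable task family and a balanced prior (Assumptions~\ref{as:smooth}--\ref{as:prior}).
\begin{itemize}
\item We determine the logarithm of the number of documents needed for small constant error on all prompts, up to a constant factor, in an explicit range of prompt lengths (Theorem~\ref{thm:main}). For a fixed number of tasks we find the exact polynomial degree (Theorem~\ref{thm:fixed}). The lower bounds hold in every admissible family.
\item We show how ambiguity controls this cost (Theorem~\ref{thm:comp}). This gives an ICL guarantee from a polynomial corpus for all prompts that favor one task by a margin (Corollary~\ref{cor:icl}).
\item When the context resets between demonstrations, we find the minimax pretraining error on random task-switching prompts. In an explicit range of $N$ it decays only as $(\log N)^{-3/2}$ (Theorem~\ref{thm:cot}).
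\end{itemize}
The main tool is Lemma~\ref{lem:debias}. It estimates any bounded analytic function of the latent task from one document with exponentially small bias, and it needs neither independence nor mixing.

\subsection{Organization}
Sections~\ref{sec:prelim} and~\ref{sec:setup} fix the notation and the model. Section~\ref{sec:pre} states the results on pretraining. Sections~\ref{sec:comp}, \ref{sec:icl} and~\ref{sec:cot} treat comprehension, ICL and CoT. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
The vocabulary $\V$ is finite. We write $\ell(\bm x)$ for the length of a string and $\circ$ for concatenation. A \emph{predictor} $p$ assigns a distribution $p(\cdot\mid\bm h)$ on $\V$ to each finite history $\bm h$. It defines string probabilities $p(\bm x)$ by the chain rule. The law of the next $r$ tokens after $\bm x$ is $p^{(r)}(\cdot\mid\bm x)$.

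The norm $\|\cdot\|$ is the maximum norm on $\mathbb C^d$, and $\D(\theta,R)=\{z\in\mathbb C^d:\|z-\theta\|<R\}$. For distributions on a finite set,
\[
\TV(P,Q)=\tfrac12\sum|P-Q|,\qquad H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2,\qquad \chi^2(P\|Q)=\sum\frac{(P-Q)^2}{Q}.
\]
We use the standard inequalities $\TV\le H$, $\ \TV\le\max|\log(P/Q)|$, and $2\TV^2\le D_{KL}\le\chi^2$. The last chain gives
\begin{equation}\label{eq:lecam}
N\chi^2(P\|Q)\le 1/20\quad\Longrightarrow\quad \TV(P^{\otimes N},Q^{\otimes N})\le 1/6 .
\end{equation}
When $H$ or $\chi^2$ is applied to predictors, it refers to their laws on documents of length $n$.

\section{Setup}\label{sec:setup}
A \emph{task family} consists of a compact convex set $\K\subset\R^d$ with nonempty interior and, for each $\theta\in\K$, a strictly positive predictor $q(t\mid\bm h,\theta)$. The learner knows the family. It does not know which tasks are present or how often.

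\paragraph{Latent Task Sampling:} A task $\theta$ is drawn from an unknown prior $\pi$ with finite support $\Theta\subset\K$.

\paragraph{Document Generation:} The $n$ tokens of the document are drawn in order from $q(\cdot\mid\bm h,\theta)$. The corpus consists of $N$ independent documents $\bm d^{(1)},\dots,\bm d^{(N)}$.

\medskip
The language distribution is $q(\bm x)=\sum_\theta\pi(\theta)q(\bm x\mid\theta)$. It is defined for strings of any length.

\begin{assumption}[Smooth Tasks]\label{as:smooth}
For all $\bm h$ and $t$, the map $\theta\mapsto\log q(t\mid\bm h,\theta)$ extends holomorphically to $\bigcup_{\theta\in\K}\D(\theta,1)$. Moreover, $|\log q(t\mid\bm h,z)-\log q(t\mid\bm h,\theta)|\le1$ for $\theta\in\K$ and $z\in\D(\theta,1)$.
\end{assumption}
The radius $1$ is a normalization, since $\K$ can be rescaled. The Schwarz lemma and the convexity of $\K$ give
\begin{equation}\label{eq:lip}
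|\log q(t\mid\bm h,z)-\log q(t\mid\bm h,\theta)|\le\|z-\theta\|\qquad(\theta\in\K,\ z\in\D(\theta,1)\cup\K).
\end{equation}

\begin{assumption}[Identifiable Tasks]\label{as:ident}
There are an integer $s\ge1$ and a number $\kappa\in(0,1]$ such that, whenever $s$ divides $\ell(\bm h)$,
\[
\TV\big(q^{(s)}(\cdot\mid\bm h,\theta),\,q^{(s)}(\cdot\mid\bm h,\theta')\big)\ge\kappa\|\theta-\theta'\|\qquad(\theta,\theta'\in\K).
\]
\end{assumption}
We cut strings into consecutive blocks of $s$ tokens and call these \emph{windows}. Assumption~\ref{as:ident} says that each window carries information about the task. It does not require the tasks in $\Theta$ to be separated.

\begin{assumption}[Balanced Prior]\label{as:prior}
For a known integer $k\ge2$, we have $|\Theta|\le k$ and $\pi(\theta)\ge1/(2k)$ for all $\theta\in\Theta$.
\end{assumption}
This holds for any prior on at most $k$ tasks whose imbalance ratio, in the sense of \citet{jiao}, is at most $2$. We write $\Q_k$ for the set of language distributions satisfying Assumption~\ref{as:prior}.

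The following families satisfy Assumptions~\ref{as:smooth} and~\ref{as:ident}.
\begin{itemize}
\item \textbf{Task vectors on a fixed backbone.} Let $q(t\mid\bm h,\theta)\propto\exp\{\psi_0(\bm h,t)+\langle\theta,\psi(\bm h,t)\rangle\}$ with $\|\psi\|_1\le1/10$. The maps $\psi_0$ and $\psi$ may depend on the whole history, for instance through a fixed Transformer. On $\D(\theta,1)$ each logit moves by at most $1/10$, which gives smoothness. Suppose the covariance of $\psi(\bm h,t)$ under $q(\cdot\mid\bm h,\theta)$ is always at least $\lambda I$, with $\lambda>0$. Then $\lambda\|\theta-\theta'\|^2\le\langle\theta-\theta',\E_\theta\psi-\E_{\theta'}\psi\rangle\le\|\theta-\theta'\|\TV/5$, which gives identifiability with $s=1$.
\item \textbf{Markov tasks.} Take all chains of order $j$ with a fixed initial context and transition probabilities at least $b$, where $0<b<1/|\V|$. The parameter is a large multiple of the vector of free transition probabilities. One can take $s=j+1$, since the first $j$ tokens of a window form any given context with probability at least $b^j$.
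\item \textbf{Independent demonstrations.} Let the windows be independent draws from a distribution on $\V^s$ with all masses at least $b$, where $0<b<|\V|^{-s}$. The parameter is a large multiple of the vector of free masses.
\end{itemize}

Throughout, $c$ and $C$ are positive constants that depend only on the task family, unless stated otherwise. They may change from line to line. In hypotheses, $c$ is sufficiently small and $C$ is sufficiently large. We always assume $n\ge C$, and $a\asymp b$ means $cb\le a\le Cb$.

\begin{definition}[Uniform Error and Sample Complexity]
The uniform error of a predictor $p$ up to length $T$ is
\[
\mathcal E_T(p,q)=\max_{\ell(\bm x)<T}\TV\big(p(\cdot\mid\bm x),q(\cdot\mid\bm x)\big).
\]
A learner is any rule, possibly randomized, that maps a corpus to a predictor. We let $N^\star=N^\star(n,T,k,\eps)$ be the least $N$ for which some learner achieves $\mathcal E_T\le\eps$ with probability at least $2/3$ for every $q\in\Q_k$.
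\end{definition}
The case $T=n$ corresponds to the criterion of \citet{jiao}.

\section{Pretraining via Auto-Regression}\label{sec:pre}
Our upper bounds concern the minimizer of the next-token loss over $\Q_k$:
\begin{equation}\label{eq:erm}
\hat p\in\mathop{\mathrm{argmin}}_{p\in\Q_k}\ -\frac1{Nn}\sum_{i=1}^N\sum_{j=1}^n\log p\big(d^{(i)}_j\mid\bm d^{(i)}_{<j}\big).
\end{equation}
It exists by compactness. Our lower bounds concern all learners, and so include Transformers of any size. The governing quantity is
\[
\Gamma=\Big(\frac{T^2\log^2k}{n}\Big)^{1/3}.
\]

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:smooth}--\ref{as:prior} hold. There is $\eps_0>0$ such that the following holds for each fixed $\eps\in(0,\eps_0]$, with constants that may also depend on $\eps$. If $C\log(kn)\le\Gamma\le cn$, then
\[
\log N^\star(n,T,k,\eps)\ \asymp\ k\log\Big(1+\frac\Gamma k\Big).
\]
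The upper bound is attained by $\hat p$. With that many documents, with probability at least $2/3$, we have $|\log\hat p(\bm y\mid\bm x)-\log q(\bm y\mid\bm x)|\le\eps$ for all $\bm x,\bm y$ with $\ell(\bm x\circ\bm y)\le T$.
\end{theorem}

When $k\ge\Gamma$, the right side is of order $\Gamma$. Taking $T=n$ therefore gives
\[
N^\star=\exp\big(\Theta(n^{1/3}\log^{2/3}k)\big)\qquad\text{for }\sqrt n\le k\le e^{cn}.
\]
So in this range a corpus of size $e^{\Theta(n)}$ is needed only when there are exponentially many tasks, while $\sqrt n$ tasks already rule out a polynomial corpus. The theorem also shows when the postulate of \citet{wies} can be met. With $k=n$, for example, $N^\star$ is polynomial in $n$ exactly when $T=\mathcal O(\sqrt{n\log n})$. The document length must then be almost the square of the prompt length.

For a fixed number of tasks we can identify the constant in the exponent.

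\begin{theorem}\label{thm:fixed}
Suppose Assumptions~\ref{as:smooth}--\ref{as:prior} hold, and fix $k\ge2$. There is $\eps_k>0$ such that, for fixed $\eps\in(0,\eps_k]$ and $C\sqrt n\le T\le n^2$,
\[
c\,(T^2/n)^{2k-3}\ \le\ N^\star(n,T,k,\eps)\ \le\ C\,(T^2/n)^{2k-3}(\log n)^{2k-2}.
\]
All constants here may depend on $k$ and $\eps$. The upper bound is attained by $\hat p$.
\end{theorem}
At $T=n$, each additional task multiplies the cost by about $n^2$.

A smaller corpus still gives a guarantee on every string. We state it for a slightly larger class of objects, which the next section needs. A \emph{score of weight at most $T$} is a finite sum $F(\theta)=\sum_j\alpha_j\log q(t_j\mid\bm h_j,\theta)$ with real $\alpha_j$ and $\sum_j|\alpha_j|\le T$. For $q\in\Q_k$ with prior $\pi$, put $Z_q(F)=\sum_\theta\pi(\theta)e^{F(\theta)}$. The score $F=\log q(\bm x\mid\cdot)$ has weight $\ell(\bm x)$ and satisfies $Z_q(F)=q(\bm x)$. Define the \emph{resolution}
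\[
\eta_N=\frac{\log^2k}{\sqrt n\,(\log N)^{3/2}},\qquad\text{so that}\qquad \eta_NT=\Big(\frac{\Gamma}{\log N}\Big)^{3/2}\log k .
\]
We will use two conditions on the corpus size:
\begin{gather}
(k\log n)^C\le N\le e^{cn},\label{eq:N1}\\
\log N\le c\min\{k,\Gamma\}.\label{eq:N2}
\end{gather}

\begin{theorem}\label{thm:res}
Suppose Assumptions~\ref{as:smooth}--\ref{as:prior} and \eqref{eq:N1} hold. With probability at least $1-1/N$, for every $T>0$ and every score $F$ of weight at most $T$,
\[
|\log Z_{\hat p}(F)-\log Z_q(F)|\le C(\log k+\eta_NT).
\]
In particular, $|\log\hat p(\bm x)-\log q(\bm x)|\le C(\log k+\eta_N\ell(\bm x))$ for every string $\bm x$.
\end{theorem}
The upper bounds of this section are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

\section{LLMs' Comprehension}\label{sec:comp}
Following \citet{jiang} and \citet{jiao}, let $\theta_{\bm x}$ be a task of largest posterior probability given $\bm x$. The \emph{ambiguity} of $\bm x$ is $\mathcal A_\Theta(\bm x)=1-q(\theta_{\bm x}\mid\bm x)$. For the true distribution $q$, a small constant ambiguity is enough for responses to follow $\theta_{\bm x}$. A learned model can need much more.

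\begin{theorem}\label{thm:comp}
Suppose Assumptions~\ref{as:smooth}--\ref{as:prior} and \eqref{eq:N1} hold.
\begin{enumerate}
\item[(a)] With probability at least $1-1/N$, for all $r\ge1$, all $g\ge1$ and all prompts with $\mathcal A_\Theta(\bm x)\le e^{-g}$,
\[
\TV\big(\hat p^{(r)}(\cdot\mid\bm x),\,q^{(r)}(\cdot\mid\bm x,\theta_{\bm x})\big)\le Cr\Big(\eta_N+\frac{\log k+\eta_N\ell(\bm x)}{g}\Big).
\]
\item[(b)] Suppose \eqref{eq:N2} also holds. For every learner there are $q\in\Q_k$ and a prompt with $\ell(\bm x)\le T$ and $\mathcal A_\Theta(\bm x)\le e^{-c\eta_NT}$ such that the output $p$ satisfies
\[
\TV\big(p^{(s)}(\cdot\mid\bm x),\,q^{(s)}(\cdot\mid\bm x,\theta_{\bm x})\big)\ge c
\]
with probability at least $1/3$.
\end{enumerate}
\end{theorem}
In the range of part (b), the critical value of $\log(1/\mathcal A_\Theta)$ is therefore of order $\eta_NT$. Since $\eta_N\le\sqrt{(\log k)/n}$ under \eqref{eq:N1}, a polynomial corpus gives any fixed next-token accuracy on all prompts of length at most $n$ with ambiguity below $\exp(-C\sqrt{n\log k})$. Here $C$ depends on the accuracy, and $\log k\le cn$. Part (b) is proved in Appendix~\ref{app:lower}.

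\begin{proof}[Proof of (a)]
Work on the event of Theorem~\ref{thm:res}. Let $\Delta=\max\{1,\mathrm{diam}\,\K\}$ and $a_0=g/(r\Delta)$. If $a_0<1$, the claimed bound exceeds $1$ for large $C$. So assume $a_0\ge1$. Fix $\bm y\in\V^r$, and put
\[
\lambda=\log q(\bm y\mid\bm x,\theta_{\bm x}),\qquad
\Lambda(a)=\log\sum_\theta q(\theta\mid\bm x)\,q(\bm y\mid\bm x,\theta)^a .
\]
Define $\hat\Lambda$ in the same way from the posterior of $\hat p$. For $|a|\le a_0$, inequality \eqref{eq:lip} gives
\[
1-e^{-g}\le e^{\Lambda(a)-a\lambda}\le1+e^{-g}e^{a_0r\Delta}=2,
\]
so $|\Lambda(a)-a\lambda|\le\log2$. Each of $\Lambda(a)$ and $\hat\Lambda(a)$ is a difference of $\log Z$ at two scores of weight at most $\ell(\bm x)+g$. Theorem~\ref{thm:res} therefore gives $|\hat\Lambda(a)-a\lambda|\le\gamma$, where $\gamma=C\{\log k+\eta_N(\ell(\bm x)+g)\}$. The function $\hat\Lambda$ is convex and vanishes at $0$. Hence
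\[
\lambda-\frac\gamma{a_0}\le\frac{\hat\Lambda(-a_0)}{-a_0}\le\hat\Lambda(1)\le\frac{\hat\Lambda(a_0)}{a_0}\le\lambda+\frac\gamma{a_0}.
\]
Since $\hat\Lambda(1)=\log\hat p(\bm y\mid\bm x)$ and $\bm y$ was arbitrary, the total variation distance is at most $\gamma/a_0$.
\end{proof}

\section{In-Context Learning}\label{sec:icl}
Demonstrations that point to one task make the ambiguity exponentially small. They thereby move the prompt into the region covered by Theorem~\ref{thm:comp}(a). Let $\mathcal P_{\mathrm{ICL}}$ consist of $m$ demonstrations and a query, with total length at most $Lm$, where $L\ge1$. We say it has \emph{margin} $a\in(0,1]$ for $\theta^\star\in\Theta$ if
\[
\log q(\mathcal P_{\mathrm{ICL}}\mid\theta^\star)-\log q(\mathcal P_{\mathrm{ICL}}\mid\theta)\ge am\qquad\text{for all }\theta\in\Theta\setminus\{\theta^\star\}.
\]

\begin{corollary}\label{cor:icl}
Suppose Assumptions~\ref{as:smooth}--\ref{as:prior} and \eqref{eq:N1} hold. With probability at least $1-1/N$, every such prompt and every $r\ge1$ satisfy
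\[
\TV\big(\hat p^{(r)}(\cdot\mid\mathcal P_{\mathrm{ICL}}),\,q^{(r)}(\cdot\mid\mathcal P_{\mathrm{ICL}},\theta^\star)\big)\le\frac{Cr}{a}\Big(\frac{\log k}{m}+L\sqrt{\frac{\log k}{n}}\Big).
\]
\end{corollary}
\begin{proof}
The bound is trivial if $am<2\log(4k)$. Otherwise the posterior odds against $\theta^\star$ are at most $2ke^{-am}\le e^{-am/2}$. Apply Theorem~\ref{thm:comp}(a) with $g=am/2$.
\end{proof}

\paragraph{Comparison with the uniform guarantee}
The corollary needs only $(k\log n)^C$ documents. The demonstrations may be chosen after seeing the model, and the prompt may be longer than any document. Thus a conclusion of the usual ICL type holds at corpus sizes where, by Theorem~\ref{thm:main}, the usual hypothesis of uniform accuracy cannot be guaranteed.

\paragraph{Limitation}
The margin is essential. If a prompt is written partly by one task and partly by another, their evidence can cancel. We turn to this case next.

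\section{Chain-of-Thought}\label{sec:cot}
In the model of \citet{jiao}, different steps of a CoT prompt come from different pretraining tasks. Their error bound starts with the pretraining term, which compares $\hat p(\cdot\mid\mathcal P_{\mathrm{CoT}})$ with $q(\cdot\mid\mathcal P_{\mathrm{CoT}})$. We determine the size of this term for \emph{random} prompts. For this we use an exact version of their condition that a delimiter clears the history, with one demonstration per window.

\begin{assumption}[Context Reset]\label{as:reset}
For all $\theta\in\K$, we have $q(t\mid\bm h\circ\bm h',\theta)=q(t\mid\bm h',\theta)$ whenever $s$ divides $\ell(\bm h)$.
\end{assumption}

Let $m=\lfloor n/s\rfloor-1$. A \emph{compositional task} is a sequence $\bm\theta=\theta_1\circ\dots\circ\theta_{ms}$ of tasks in $\Theta$. It generates a prompt $\mathcal P$ of $m$ demonstrations, independently of the corpus, by drawing token $j$ from $q(\cdot\mid\bm h,\theta_j)$. The risk of a learner with output $p$ is
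\[
\mathcal R(p;q,\bm\theta)=\E\,\TV^2\big(p^{(s)}(\cdot\mid\mathcal P),\,q^{(s)}(\cdot\mid\mathcal P)\big),
\]
where the expectation is over both the corpus and the prompt.

\begin{theorem}\label{thm:cot}
Suppose Assumptions~\ref{as:smooth}--\ref{as:reset} hold.
\begin{enumerate}
\item[(a)] If $\bm\theta$ is constant and $N\ge2$, then $\mathcal R(\hat p;q,\bm\theta)\le Ck^2\log(knN)/N$.
\item[(b)] If \eqref{eq:N1} and \eqref{eq:N2} hold with $T=n$, then
\[
\inf_{\text{learners}}\ \sup_{q\in\Q_k,\ \bm\theta}\mathcal R(p;q,\bm\theta)\ \asymp\ \min\Big\{1,\frac{\log^2k}{(\log N)^{3/2}}\Big\}.
\]
The upper bound is attained by $\hat p$. The lower bound needs only two distinct tasks in $\bm\theta$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:cot}.

\paragraph{Comparison with single-task prompts}
Take $k=n$. Part (b) then applies from $N=n^{C}$ up to $N=\exp(cn^{1/3}\log^{2/3}n)$. Over this whole range, the risk on single-task prompts falls like $1/N$, up to logarithms. The minimax risk on two-task prompts stays bounded away from zero until $\log N$ is of order $(\log n)^{4/3}$. After that it falls like $(\log N)^{-3/2}$. Compositional shift thus has a statistical cost of its own, separate from any mismatch between $q$ and the behavior the user wants.

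\subsection{More Discussions}
The improvement over an exponential corpus comes from using the latent structure in \eqref{eq:erm}. If a hypothesis class realizes every positive predictor, the training loss places no constraint on a prompt that is not a prefix of a training document. Some prompt of length $n-1$ is then unconstrained whenever $N<|\V|^{n-1}$. We do not prove that a trained Transformer attains our upper bounds, or that \eqref{eq:erm} can be solved efficiently.

The hard priors contain tasks that are too close for one document to tell apart, and we claim no hardness for well-separated tasks. We also do not track the dependence of the constants on the family, including its dimension. Finally, Theorem~\ref{thm:cot} concerns agreement with $q$. It does not address the prior mismatch term of \citet{jiao}.

\appendix
\section{Appendices Structure}
Appendix~\ref{app:compare} shows that two mixtures that are close on documents are close on all strings. Appendix~\ref{app:upper} deduces the upper bounds of Section~\ref{sec:pre}. Appendix~\ref{app:lower} constructs hard pairs of priors and proves the lower bounds in Theorems~\ref{thm:main}, \ref{thm:fixed} and~\ref{thm:comp}. Appendix~\ref{app:cot} proves Theorem~\ref{thm:cot}.

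\section{From Documents to Prompts}\label{app:compare}
In this appendix, $q,q'\in\Q_k$ have priors $\pi,\pi'$, and $U$ is the union of their supports. Thus $|U|\le2k$.

\subsection{Technical Lemmas}
The first lemma removes bias one order at a time, using a fresh part of the document for each order. For independent data this idea is familiar from Taylor expansion with sample splitting; see \citet{kl}. The recursion below lets it work under general dependence on the history.

\begin{lemma}\label{lem:debias}
There are constants $C_1\ge1$ and $c_1>0$ with the following property. Let $J$ be an integer with $\log(2k)\le J\le c_1n$, and put $R=C_1\sqrt{J/n}$. Then $R\le1$. If $H(q,q')\le2^{-J}$, then every bounded holomorphic function $\varphi$ on $\Omega=\bigcup_{\theta\in U}\D(\theta,R)$ satisfies
\[
\Big|\sum_{\theta\in U}\{\pi(\theta)-\pi'(\theta)\}\varphi(\theta)\Big|\le16\cdot2^{-J}\sup_\Omega|\varphi| .
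\]
\end{lemma}

\begin{proof}
Assume $\sup_\Omega|\varphi|\le1$. We construct a statistic $S$ of one document whose mean under each $\theta\in U$ is close to $\varphi(\theta)$, once a rare event is removed. Put
\[
r_0=\sqrt{\frac{24sJ}{\kappa^2n}},\qquad R=8d(1+\sqrt d)\,r_0,\qquad C_2=s^2(e/\kappa+1).
\]
This defines $C_1$. Let $M=\lfloor n/(2s)\rfloor\ge n/(4s)$. Choose $c_1$ so small that $J\le M$ and $R\le\min\{1/s,\,1/(16dC_2)\}$. The first $M$ windows will give a pilot estimate. From the next $M$ windows we form $J$ consecutive batches, each with $B=\lfloor M/J\rfloor\ge n/(8sJ)$ windows. Let $\mathcal F_i$ be generated by the pilot windows and the first $i$ batches.

\textbf{Step 1: the pilot.} Let $\tilde\theta$ maximize the likelihood of the first $M$ windows over $U$, with a fixed rule for ties. The probability $\P_\theta(\tilde\theta=\theta')$ is at most the affinity $\sum_{\bm x}\sqrt{q(\bm x\mid\theta)q(\bm x\mid\theta')}$ of these windows. Given any past, the affinity of one window is $1-H^2/2\le\exp(-\kappa^2\|\theta-\theta'\|^2/2)$, by Assumption~\ref{as:ident}. Summing out the windows from last to first, and then summing over $\theta'$, gives
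\begin{equation}\label{eq:pilot}
\P_\theta(\|\tilde\theta-\theta\|>r_0)\le2k\,e^{-M\kappa^2r_0^2/2}\le2k\,e^{-3J}\le4^{-J}.
\end{equation}

\textbf{Step 2: one window.} Fix $\tilde\theta$ and a history $\bm h$ made of complete windows. Let $\bm A$ be the derivative of $\theta\mapsto q^{(s)}(\cdot\mid\bm h,\theta)$ at $\tilde\theta$. For real $v$, the entries of $\bm Av$ sum to zero, and $\|\bm Av\|_1\ge2\kappa\|v\|$. At interior points of $\K$ this follows by differentiation, and at boundary points by continuity.

By the Hahn--Banach theorem, each functional $\bm Av\mapsto v_a$ is represented by a function on $\V^s$ bounded by $1/(2\kappa)$. Subtract from this function its mean under $\tilde\theta$. This gives $\xi_{\bm h}:\V^s\to\R^d$ with $\|\xi_{\bm h}\|\le1/\kappa$ such that
\[
\mu_{\bm h}(z)=\sum_{\bm y\in\V^s}\xi_{\bm h}(\bm y)\,q(\bm y\mid\bm h,z)
\]
vanishes at $\tilde\theta$ and has the identity as its derivative there. By \eqref{eq:lip}, $\|\mu_{\bm h}\|\le e/\kappa$ on $\D(\tilde\theta,1/s)$. The remainder $\zeta_{\bm h}(z)=\mu_{\bm h}(z)-(z-\tilde\theta)$ vanishes to second order at $\tilde\theta$. The Schwarz lemma therefore gives $\|\zeta_{\bm h}(z)\|\le C_2\|z-\tilde\theta\|^2$ on that polydisc.

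\textbf{Step 3: one batch.} For $z\in\D(\tilde\theta,R)$, let
\[
V_i(z)=\frac1B\sum\{\xi_{\bm h}(\bm y)-\zeta_{\bm h}(z)\}.
\]
The sum runs over the windows $\bm y$ of batch $i$, and $\bm h$ is the text before $\bm y$. Suppose the true task $\theta$ satisfies $\|\theta-\tilde\theta\|\le r_0$. We can write
\[
V_i(z)=(\theta-\tilde\theta)+\frac1B\sum\{\xi_{\bm h}(\bm y)-\mu_{\bm h}(\theta)\}+\frac1B\sum\{\zeta_{\bm h}(\theta)-\zeta_{\bm h}(z)\}.
\]
The middle term is an average of martingale differences. Given $\mathcal F_{i-1}$, it has mean zero and expected squared norm at most $d/(\kappa^2B)\le dr_0^2$. The last term vanishes at $z=\theta$ and has norm at most $2C_2R^2$. Write $\|\cdot\|_R$ for the supremum norm over $\D(\tilde\theta,R)$. We obtain
\begin{equation}\label{eq:batch}
\begin{gathered}
\E_\theta[V_i(\theta)\mid\mathcal F_{i-1}]=\theta-\tilde\theta,\\
\E_\theta\big[\|V_i\|_R^2\mid\mathcal F_{i-1}\big]^{1/2}\le(1+\sqrt d)r_0+2C_2R^2\le\frac R{4d}.
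\end{gathered}
\end{equation}

\textbf{Step 4: the recursion.} For $f$ holomorphic on $\D(\tilde\theta,R)$ and $1\le a\le d$, define
\[
\nabla_af(z)=\frac{f(z_1,\dots,z_a,\tilde\theta_{a+1},\dots,\tilde\theta_d)-f(z_1,\dots,z_{a-1},\tilde\theta_a,\dots,\tilde\theta_d)}{z_a-\tilde\theta_a}.
\]
This function is holomorphic, and $\|\nabla_af\|_R\le2\|f\|_R/R$ by the Schwarz lemma. Also $f(z)-f(\tilde\theta)=\sum_a(z_a-\tilde\theta_a)\nabla_af(z)$. Set
\[
\varphi_0=\varphi,\qquad\varphi_i(z)=\sum_{a=1}^dV_{i,a}(z)\,\nabla_a\varphi_{i-1}(z),\qquad S=\sum_{i=0}^{J-1}\varphi_i(\tilde\theta).
\]
The statistic $S$ is a function of the document and does not use the true task. On the event $\|\theta-\tilde\theta\|\le r_0$, the bounds \eqref{eq:batch} give
\[
\E_\theta[\varphi_i(\theta)\mid\mathcal F_{i-1}]=\varphi_{i-1}(\theta)-\varphi_{i-1}(\tilde\theta),\qquad
\E_\theta\big[\|\varphi_i\|_R^2\mid\mathcal F_{i-1}\big]\le\tfrac14\|\varphi_{i-1}\|_R^2 .
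\]
The first identity telescopes to $\E_\theta[S\mid\mathcal F_0]=\varphi(\theta)-\E_\theta[\varphi_J(\theta)\mid\mathcal F_0]$. Hence, on the same event,
\begin{equation}\label{eq:S}
\big|\E_\theta[S\mid\mathcal F_0]-\varphi(\theta)\big|\le2^{-J},\qquad\E_\theta\big[|S|^2\mid\mathcal F_0\big]^{1/2}\le\sum_{i\ge0}2^{-i}=2 .
\end{equation}

\textbf{Step 5: comparing the mixtures.} Put
\[
\bar q(\bm d)=\sum_\theta\pi(\theta)\,q(\bm d\mid\theta)\,\mathbf 1\{\|\tilde\theta(\bm d)-\theta\|\le r_0\},
\]
and define $\bar q'$ in the same way from $\pi'$. By \eqref{eq:pilot} and \eqref{eq:S},
\[
\Big|\sum_{\bm d}S\bar q-\sum_\theta\pi\varphi\Big|\le2\cdot2^{-J},\qquad\sum_{\bm d}|S|^2\bar q\le4,\qquad
\|\sqrt q-\sqrt{\bar q}\|_2^2\le\sum_{\bm d}(q-\bar q)\le4^{-J}.
\]
The same bounds hold with primes. So $\|\sqrt{\bar q}-\sqrt{\bar q'}\|_2\le3\cdot2^{-J}$, and the Cauchy--Schwarz inequality gives
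\[
\Big|\sum_{\bm d}S(\bar q-\bar q')\Big|\le\big\|S(\sqrt{\bar q}+\sqrt{\bar q'})\big\|_2\,\big\|\sqrt{\bar q}-\sqrt{\bar q'}\big\|_2\le12\cdot2^{-J}.
\]
Adding the two bias terms completes the proof.
\end{proof}

The next lemma starts from the approximation of monomials due to \citet{nr}; see also \citet{sv}. Let $\mathsf T_i$ be the Chebyshev polynomial of degree $i$, and define
\[
\Phi_\nu(D)=\sum_{j=0}^{\nu-1}\frac{(3D)^{2j}}{(2j)!}.
\]
For $0<\lambda\le1$ we have $\Phi_{2k}(D)\le\lambda^{-4k}e^{3\lambda D}$. Take $\lambda=k/(k+D)$ and use $x/(1+x)\le\log(1+x)$ to get
\begin{equation}\label{eq:Phi}
\log\Phi_{2k}(D)\le7k\log(1+D/k)\le7D .
\end{equation}

\begin{lemma}\label{lem:poly}
Let $\rho\ge1$ be an integer, let $D>0$, and let $W\subset[0,1]$ have at most $\nu$ points. There is a polynomial $I$ with $|I(w)-w^\rho|\le2e^{-D^2/(2\rho)}$ for $w\in W$, and $|I(w)|\le\Phi_\nu(D)$ for all complex $w$ with $|w|\le e$.
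\end{lemma}
\begin{proof}
Let $Y$ be a sum of $\rho$ independent uniform signs. Substituting $w=\cos x$ shows that $w^\rho=\E\,\mathsf T_{|Y|}(w)$. Put $P=\E[\mathsf T_{|Y|}\mathbf 1\{|Y|\le D\}]$. By Hoeffding's inequality, $|P(w)-w^\rho|\le2e^{-D^2/(2\rho)}$ on $[-1,1]$.

On $[-1,1]$ we have $|\mathsf T_i^{(j)}|\le\mathsf T_i^{(j)}(1)=\prod_{l=0}^{j-1}(i^2-l^2)/(2l+1)$ \citep{rivlin}. So every divided difference of $P$ of order $j$ with nodes in $W$ is at most $\max_{[-1,1]}|P^{(j)}|/j!\le(2D^2)^j/(2j)!$ in absolute value. Let $I$ interpolate $P$ on $W$, and write it in Newton's form. For $|w|\le e$, its term of order $j$ is at most $\{2(e+1)D^2\}^j/(2j)!$. Since $2(e+1)<9$, the claim follows.
\end{proof}

\subsection{Core Result}
\begin{proposition}\label{prop:core}
Let $\eps\in(0,1/2]$, let $T>0$, and let $J\le c_1n$ be a positive integer. Put $R=C_1\sqrt{J/n}$ and $D^2=2\lceil TR\rceil\log(16k/\eps)$. Suppose that
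\begin{equation}\label{eq:cond}
H(q,q')\le2^{-J}\qquad\text{and}\qquad2^J\ge64k\,\Phi_{2k}(D)/\eps .
\end{equation}
Then $|\log Z_q(F)-\log Z_{q'}(F)|\le2\eps$ for every score $F$ of weight at most $T$. If $U$ splits into two nonempty parts at distance at least $2R$, then $\Phi_{2k}$ may be replaced by $\Phi_{2k-2}$ in \eqref{eq:cond}.
\end{proposition}
\begin{proof}
The second condition implies $J\ge\log(2k)$, so Lemma~\ref{lem:debias} applies. Let $\rho=\lceil TR\rceil$ and $F^\star=\max_UF$, and define
\[
w(z)=\exp\{(F(z)-F^\star)/\rho\}.
\]
Then $w(U)\subset(0,1]$, and \eqref{eq:lip} gives $|w|\le e$ on $\Omega$. Take $I$ from Lemma~\ref{lem:poly} with $W=w(U)$, and put $\varphi(z)=I(w(z))$. Then $|\varphi-e^{F-F^\star}|\le\eps/(8k)$ on $U$, and $|\varphi|\le\Phi_{2k}(D)$ on $\Omega$. By Lemma~\ref{lem:debias},
\[
e^{-F^\star}|Z_q(F)-Z_{q'}(F)|\le\frac{\eps}{4k}+16\cdot2^{-J}\Phi_{2k}(D)\le\frac\eps{2k}.
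\]
A maximizer of $F$ on $U$ has mass at least $1/(2k)$ under one of the priors. So the larger of $Z_q(F)$ and $Z_{q'}(F)$ is at least $e^{F^\star}/(2k)$. The ratio of the smaller to the larger is thus at least $1-\eps\ge e^{-2\eps}$.

Now suppose $U=U_1\cup U_2$ as stated. The polydiscs around $U_1$ are disjoint from those around $U_2$, so the indicator of either group is holomorphic on $\Omega$. Lemma~\ref{lem:debias} gives $|\pi(U_i)-\pi'(U_i)|<1/(2k)$. Both priors therefore give positive mass to both parts, and $|U_i|\le2k-2$. Use a separate polynomial $I$ on each group of polydiscs, and repeat the argument.
\end{proof}

\section{Upper Bounds for Pretraining}\label{app:upper}
We first record the standard likelihood bound; see \citet{ws}.

\begin{lemma}\label{lem:mle}
For $N\ge2$, with probability at least $1-1/N$, we have $H^2(\hat p,q)\le Ck\log(knN)/N$.
\end{lemma}
\begin{proof}
Take a net $\mathcal N\subset\Q_k$ with mesh $1/(2nN)$ in the tasks and $1/(4kN)$ in the masses. We can arrange $\log|\mathcal N|\le Ck\log(knN)$. By \eqref{eq:lip}, some $p\in\mathcal N$ has $|\log p(\bm d)-\log\hat p(\bm d)|\le1/N$ for all documents. This $p$ satisfies $H(p,\hat p)\le1/N$. Since $\hat p$ maximizes the likelihood, it also satisfies $\prod_ip(\bm d^{(i)})/q(\bm d^{(i)})\ge e^{-1}$.

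For fixed $p$, the square root of this product has mean $(1-H^2(p,q)/2)^N$. By Markov's inequality, the product reaches $e^{-1}$ with probability at most $\exp\{1/2-NH^2(p,q)/2\}$. A union bound over $\mathcal N$ finishes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Write $\Psi=k\log(1+\Gamma/k)\le\Gamma$. We have $\Psi\ge\min\{k,\Gamma\}\log2$ and $\Psi\ge\log(1+\Gamma)$. The hypothesis $\Gamma\ge C\log(kn)$ therefore gives
\begin{equation}\label{eq:Psi}
\log k+\log\log n\le C\Psi .
\end{equation}
Let $J=\lceil C_\star\Psi\rceil$, where $C_\star$ is a large constant. We apply Proposition~\ref{prop:core} with $\eps/4$ in place of $\eps$. Since $T/\sqrt n=\Gamma^{3/2}/\log k\ge1$, we have $D\le CC_\star^{1/4}\Gamma$, with $C$ independent of $C_\star$. By \eqref{eq:Phi} and concavity, $\log\Phi_{2k}(D)\le CC_\star^{1/4}\Psi$. Together with \eqref{eq:Psi}, this gives the second condition in \eqref{eq:cond} for large $C_\star$. Also $J\le c_1n$, because $\Gamma\le cn$.

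By Lemma~\ref{lem:mle} and \eqref{eq:Psi}, a corpus of size $N\ge e^{CJ}$ gives $H(\hat p,q)\le2^{-J}$ with probability at least $2/3$. Then $|\log\hat p(\bm x)-\log q(\bm x)|\le\eps/2$ whenever $\ell(\bm x)\le T$. Apply this to both $\bm x$ and $\bm x\circ\bm y$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:fixed}]
Let $J$ be the least integer with $2^J\ge C_\star(T^2\log n/n)^{(2k-3)/2}$, where $C_\star$ is a large constant. Then $J\le C\log C_\star\cdot\log n$. With $\eps/4$ in Proposition~\ref{prop:core}, we have $D^2\le CT\sqrt{J/n}$, and so
\[
\Phi_{2k-2}(D)\le C(T^2J/n)^{(2k-3)/2}.
\]
Thus the second condition in \eqref{eq:cond} holds with $\Phi_{2k-2}$ once $C_\star$ is large. By Lemma~\ref{lem:mle}, the first holds for $(\hat p,q)$ with probability at least $2/3$ when $N\ge C4^J\log n$. This is the stated sample size.

Let $U$ be the union of the two supports. If $\mathrm{diam}\,U\le\eps$, then $\mathcal E_T(\hat p,q)\le\eps$ by \eqref{eq:lip}. Otherwise, the graph joining points of $U$ at distance less than $\eps/(2k)$ is disconnected. So $U$ splits into two parts at distance at least $\eps/(2k)$, which exceeds $2R$ for large $n$. The last statement of Proposition~\ref{prop:core} then gives $\mathcal E_T(\hat p,q)\le\eps$.
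\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:res}]
Let $J=\lfloor\frac14\log_2N\rfloor$. By \eqref{eq:N1} and Lemma~\ref{lem:mle}, we have $C\log k\le J\le c_1n$, and $H(\hat p,q)\le2^{-J}$ with probability at least $1-1/N$. With $R=C_1\sqrt{J/n}$, put
\[
T_0=\frac1R\Big\lfloor\frac{J^2}{1000\log(32k)}\Big\rfloor\ \ge\ \frac{c\log k}{\eta_N}.
\]
For weight $T_0$ and $\eps=1/2$, we have $7D\le J/3$ and $\log(128k)\le J/3$. So \eqref{eq:cond} holds by \eqref{eq:Phi}. Hence $|\log Z_{\hat p}(F)-\log Z_q(F)|\le1$ for all scores of weight at most $T_0$.

Now let $F$ have weight at most $T$, where $T>T_0$. Let $F_q$ and $F_{\hat p}$ be its maxima over the two supports. For every $\lambda>0$,
\[
\lambda F_q-\log(2k)\le\log Z_q(\lambda F)\le\lambda F_q,
\]
and likewise for $\hat p$. The choice $\lambda=T_0/T$ gives $|F_q-F_{\hat p}|\le\{1+\log(2k)\}T/T_0\le C\eta_NT$. The choice $\lambda=1$ then gives the theorem.
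\end{proof}

\section{Lower Bounds for Pretraining}\label{app:lower}
All constructions lie on one short segment of $\K$. Fix an interior point $\theta_0$ and a vector $v\ne0$ such that $\theta_0+uv\in\K$ for $|u|\le1$ and $\delta:=\|v\|\le\kappa^2/(2s^2)$. Both depend only on the family. We identify $u$ with the task $\theta_0+uv$ and write $q_u$ for its predictor. For a string $\bm x$, put
\[
f_{\bm x}(u)=\log q_u(\bm x),\qquad A(\bm x)=f_{\bm x}(1)-f_{\bm x}(0).
\]
By Assumption~\ref{as:smooth} and Cauchy's estimates, each token contributes at most $\delta$ to $|f'_{\bm x}|$ and at most $2\delta^2$ to $|f''_{\bm x}|$ on $[-1,1]$.

We will place a cluster of tasks near $u=0$ and one rival task at $u=1$. Two clusters with equal low moments produce almost the same documents. They differ on a prompt for which the cluster and the rival are nearly tied.

\subsection{Technical Lemmas}
\begin{lemma}\label{lem:chi}
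Let $Q_0,Q_1$ be the mixtures with priors $\pi_0,\pi_1$ on $[-1,1]$, where $\pi_0(0)\ge1/(2k)$. Suppose $\pi_1-\pi_0$ is supported in $[-R,R]$ and annihilates all polynomials of degree at most $D$. If $4nR^2\le D+1\le n$, then
\begin{equation}\label{eq:chi}
\chi^2(Q_1\|Q_0)\le32k\Big(\frac{enR^2}{D+1}\Big)^{D+1}.
\end{equation}
\end{lemma}
\begin{proof}
For complex $|z|\le1$, the identity theorem gives $\sum_tq_z(t\mid\bm h)=1$. With \eqref{eq:lip} and $\delta\le1/2$, this yields
\[
\sum_t\frac{|q_z(t\mid\bm h)|^2}{q_0(t\mid\bm h)}=1+\sum_tq_0(t\mid\bm h)\Big|\frac{q_z(t\mid\bm h)}{q_0(t\mid\bm h)}-1\Big|^2\le1+|z|^2 .
\]
For functions of documents, write $\|F\|_0^2=\sum_{\bm d}|F(\bm d)|^2/q_0(\bm d)$. Summing out the tokens from last to first gives $\|q_z\|_0\le e^{n|z|^2/2}$. Let $\varrho=\sqrt{(D+1)/n}$, so that $2R\le\varrho\le1$. By Cauchy's estimate, the $i$-th Taylor coefficient of $z\mapsto q_z$ has norm at most $e^{(D+1)/2}\varrho^{-i}$. Therefore
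\[
\|Q_1-Q_0\|_0\le2e^{(D+1)/2}\sum_{i>D}(R/\varrho)^i\le4(\sqrt e\,R/\varrho)^{D+1}.
\]
Finally, $Q_0\ge q_0/(2k)$.
\end{proof}

Put $\sigma=\kappa^2\delta^2$ and $c_2=\sigma^2/(64s)$. Call a string $\bm x$ \emph{steep} if it consists of complete windows, $\ell(\bm x)\le T-s$, and $f'_{\bm x}(u)\ge c_2T$ for all $|u|\le c_2$.

\begin{lemma}\label{lem:tie}
Let $T\ge C$ and $M=\lfloor T/s\rfloor-1$.
\begin{enumerate}
\item[(i)] Generate $M$ windows, each by $q_0$ or $q_1$ according to any fixed assignment. Except with probability $4Me^{-M^{1/3}/8}$, the resulting string $\bm x$ is steep or has $A(\bm x)<0$.
\item[(ii)] For every $\tau\in[0,c_2T]$ there is a steep string with $\tau\le A(\bm x)\le\tau+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a$ and $b$ be the contributions of one window to $A(\bm x)$ and to $f'_{\bm x}(0)-A(\bm x)$, respectively. Then $|a|\le s\delta\le1$ and $|b|\le s\delta^2\le1$. Let $\E_u$ denote expectation over this window under $q_u$, given the past. Pinsker's inequality and Assumption~\ref{as:ident} give $\E_0a\le-2\sigma$ and $\E_1a\ge2\sigma$. The derivative of the log-likelihood at $0$ has mean zero under $q_0$, so $\E_0b\ge2\sigma$. By \eqref{eq:lip}, the two laws of the window are within $s\delta$ in total variation. Hence $\E_1b\ge2\sigma-2s^2\delta^3\ge\sigma$.

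Let $A_j$ and $B_j$ be the sums of $a$ and $b$ over the first $j$ windows. By Azuma's inequality, except with the stated probability, both stay within $M^{2/3}$ of the sums of their conditional means for all $j\le M$. Work on this event. If $j\ge\sigma M/8$ and $A_j\ge0$, the prefix of $j$ windows has
\[
f'(0)=A_j+B_j\ge\sigma j-M^{2/3}\ge\sigma^2M/16\ge2c_2T .
\]
Since $|f''|\le T$, this prefix is steep. Taking $j=M$ proves (i).

For (ii), assign the first $M_0=\lfloor\sigma M/4\rfloor$ windows to $q_0$ and the rest to $q_1$. The event above has positive probability. On it, $A_{M_0}<0$ and
\[
A_M\ge-M_0+2\sigma(M-M_0)-M^{2/3}\ge\sigma M\ge\tau .
\]
Stop at the first $j>M_0$ with $A_j\ge\tau$.
\end{proof}

Let $G_0=4\log\{8/(\kappa\delta)\}$, and note that $G_0\ge4$.

\begin{lemma}\label{lem:pair}
Let $T\ge C$ and $k\ge16$. Let $D$ be an integer with $\log k\le D\le\min\{k/4,n\}-1$. Let $0<R\le c_2$ satisfy $4nR^2\le D+1$, and suppose that
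\[
G:=\frac{c_2TR\log^2k}{16D^2}\ge\max\{4\log k,\,G_0\}.
\]
Then there are $u^\star\in(0,1/2]$ and $Q_0,Q_1\in\Q_k$ with the following properties.
\begin{enumerate}
\item[(i)] Both supports contain the tasks $0$ and $1$, and \eqref{eq:chi} holds.
\item[(ii)] If $\bm x$ is steep and $G_0/4\le A(\bm x)\le G/2$, then
\[
Q_0(u\ne1\mid\bm x)\le e^{-A(\bm x)},\qquad Q_1(u\ne u^\star\mid\bm x)\le e^{-G/4},
\]
and $\TV\big(Q_0^{(s)}(\cdot\mid\bm x),Q_1^{(s)}(\cdot\mid\bm x)\big)\ge\kappa\delta/4$.
\item[(iii)] Some steep string has $G/4\le A(\bm x)\le G/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\beta=\log(k/4)$, so that $\frac12\log k\le\beta\le D$. Put $x_j=\cos(j\pi/D)$ for $0\le j\le D$, and $x^\star=\cosh(\beta/D)$. Lagrange interpolation gives numbers $\lambda_j$ such that $P(x^\star)=\sum_j\lambda_jP(x_j)$ for every polynomial $P$ of degree at most $D$. The sign of $\lambda_j$ is $(-1)^j=\mathsf T_D(x_j)$. Therefore
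\[
\sum_j|\lambda_j|=\mathsf T_D(x^\star)=\cosh\beta\le k/4 .
\]
Set $u_j=R(x_j-1)/2\in[-R,0]$ and $u^\star=R(x^\star-1)/2$. Since $\beta^2/(2D^2)\le x^\star-1\le1$, we have $u^\star\le R/2$ and $c_2Tu^\star\ge G$.

Let $\pi_0$ give mass $(1+|\lambda_j|)/k$ to $u_j$ and the remaining mass to $u=1$. The remaining mass is at least $1/2$. Obtain $\pi_1$ from $\pi_0$ by subtracting $\lambda_j/k$ at each $u_j$ and placing mass $1/k$ at $u^\star$. Both priors have at most $D+3\le k$ tasks, each of mass at least $1/k$. Their difference annihilates polynomials of degree at most $D$, and $u_0=0$. So Lemma~\ref{lem:chi} gives (i).

For a steep $\bm x$, we have $f_{\bm x}(u_j)\le f_{\bm x}(0)$ and $f_{\bm x}(u^\star)\ge f_{\bm x}(0)+G$. Under $\pi_0$, the posterior odds against $u=1$ are thus at most $e^{-A(\bm x)}$. Under $\pi_1$, the odds against $u^\star$ are at most $ke^{A(\bm x)-G}\le e^{-G/4}$. By Assumption~\ref{as:ident}, the laws of the next window under the tasks $1$ and $u^\star$ are at least $\kappa\delta/2$ apart. The two predictions are then at least $\kappa\delta/2-2e^{-G_0/4}=\kappa\delta/4$ apart. This proves (ii).

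Finally, $4\le G\le c_2T$, so (iii) follows from Lemma~\ref{lem:tie}(ii) with $\tau=G/4$.
\end{proof}

\subsection{Main Results}
We use Le Cam's two-point method in the following form. Suppose $\ell(\bm x)\le T-s$ and the laws $Q_0^{(s)}(\cdot\mid\bm x)$ and $Q_1^{(s)}(\cdot\mid\bm x)$ are more than $2s\eps$ apart. Coupling one token at a time shows that no predictor has $\mathcal E_T\le\eps$ for both $Q_0$ and $Q_1$. A successful learner would thus distinguish the two corpora with probability at least $2/3$. By \eqref{eq:lecam},
\begin{equation}\label{eq:two}
N^\star>\frac1{20\,\chi^2(Q_1\|Q_0)} .
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:fixed}]
Let $j=k-1$, and let $\nu_0$ put mass $1/k$ on each of $0,1,\dots,j-1$. Consider the map from $j$ masses and $j$ locations to the moments of orders $0,\dots,2j-1$. Its Jacobian at $\nu_0$ is a nonzero multiple of a confluent Vandermonde determinant, so the map is locally invertible. Hence there is a measure $\nu_1\ne\nu_0$ on $j$ points of $[-1,j]$, with masses at least $1/(2k)$, that has the same moments as $\nu_0$ up to order $2j-2$.

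The nonzero measure $\nu_1-\nu_0$ has at most $2j$ atoms and annihilates polynomials of degree at most $2j-2$. It is therefore a nonzero multiple of a divided difference of order $2j-1$. By the mean value theorem for divided differences,
\begin{equation}\label{eq:dd}
\Big|\int e^{\lambda a}\,d(\nu_1-\nu_0)(a)\Big|\ge c\qquad\text{for all }\lambda\in[c_2,1].
\end{equation}
Let $\pi_i$ be the image of $\nu_i$ under $a\mapsto a/T$, together with mass $1/k$ at $u=1$. Lemma~\ref{lem:chi} with $D=2k-4$ and $R=k/T$ gives $\chi^2(Q_1\|Q_0)\le C(n/T^2)^{2k-3}$.

Take a steep $\bm x$ with $0\le A(\bm x)\le1$, and put $\lambda=f'_{\bm x}(0)/T\in[c_2,1]$. Then $f_{\bm x}(a/T)-f_{\bm x}(0)=\lambda a+\mathcal O(1/T)$ for $a\in[-1,j]$. The posterior mass of $u=1$ under $\pi_i$ is thus
\[
\omega_i=\frac{e^{A(\bm x)}}{e^{A(\bm x)}+k\int e^{\lambda a}\,d\nu_i(a)}+\mathcal O(1/T).
\]
By \eqref{eq:dd}, $|\omega_1-\omega_0|\ge c$. The law of the next window under $Q_i$ is within $\mathcal O(1/T)$ of $\omega_iq_1^{(s)}(\cdot\mid\bm x)+(1-\omega_i)q_0^{(s)}(\cdot\mid\bm x)$. So the two laws are at least a constant apart, and \eqref{eq:two} applies when $\eps_k$ is small.
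\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Again write $\Psi=k\log(1+\Gamma/k)$. Put $C_\star=16G_0/c_2$ and $c_3=(eC_\star)^{-2}\le1/8$. Choose
\[
D=\lfloor c_3\min\{k,\Gamma\}\rfloor,\qquad R=\frac{C_\star D^2}{T\log k}.
\]
Suppose first that $k$ exceeds a large constant $k_0$. Since $\Gamma\ge C\log(kn)$, we then have $D\ge\log(640k)$. Moreover $G=G_0\log k$, and
\[
\frac{enR^2}{D+1}\le eC_\star^2\Big(\frac D\Gamma\Big)^3\le\frac1e\Big(\frac D\Gamma\Big)^2 .
\]
Together with $\Gamma\le cn$, this verifies all hypotheses of Lemma~\ref{lem:pair}. We have $\Gamma/D\ge8\max\{1,\Gamma/k\}$ and $D+1\ge c_3\min\{k,\Gamma\}$, so $(D+1)\log(\Gamma/D)\ge c_3\Psi$. By \eqref{eq:chi},
\[
\chi^2(Q_1\|Q_0)\le32k\,e^{-D-1}(D/\Gamma)^{2(D+1)}\le\tfrac1{20}e^{-2c_3\Psi}.
\]
Parts (ii) and (iii) of the lemma and \eqref{eq:two} give $\log N^\star\ge2c_3\Psi$ for all $\eps\le\kappa\delta/(10s)$.

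If $k\le k_0$, use $\Q_2\subseteq\Q_k$. The preceding proof with two tasks gives $N^\star\ge cT^2/n\ge c\Gamma^3$ for $\eps\le\eps_2$. Since $\Gamma$ is large and $\Psi\le k_0\log(1+\Gamma)$, this again gives $\log N^\star\ge c\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}(b)]
Choose
\begin{equation}\label{eq:choice}
D=\lceil2\log N\rceil,\qquad R=e^{-1}\sqrt{(D+1)/n}.
\end{equation}
Then $G\asymp\eta_NT=(\Gamma/\log N)^{3/2}\log k$. By \eqref{eq:N1} and \eqref{eq:N2}, we have $T\ge\sqrt n$, the ratio $G/\log k$ exceeds any prescribed constant, and the hypotheses of Lemma~\ref{lem:pair} hold. Also $\chi^2(Q_1\|Q_0)\le32k/N^2\le1/(20N)$. So the two corpus laws are within $1/6$ in total variation.

Take the string from Lemma~\ref{lem:pair}(iii). Its ambiguity is at most $e^{-G/4}$ under both priors. Its dominant task is $1$ under $Q_0$ and $u^\star$ under $Q_1$. The two target laws are at least $\kappa\delta/2$ apart, so every output is at least $\kappa\delta/4$ away from one of them. The two failure probabilities therefore sum to at least $5/6$.
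\end{proof}

\section{Proof for Chain-of-Thought}\label{app:cot}
\begin{proof}[Proof of Theorem~\ref{thm:cot}(a)]
For a prompt $\bm x$ of $m$ windows, the triangle inequality in $\ell_2(\V^s)$ gives
\[
\sqrt{q(\bm x)}\,H\big(\hat p^{(s)}(\cdot\mid\bm x),q^{(s)}(\cdot\mid\bm x)\big)\le\big\|\sqrt{q(\bm x\circ\cdot)}-\sqrt{\hat p(\bm x\circ\cdot)}\big\|_2+\big|\sqrt{q(\bm x)}-\sqrt{\hat p(\bm x)}\big| .
\]
Square and sum over $\bm x$. Since marginalization does not increase $H$, the result is at most $4H^2(\hat p,q)$. A constant $\bm\theta$ generates $\bm x$ with probability at most $2k\,q(\bm x)$. Now use $\TV\le H$ and Lemma~\ref{lem:mle}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:cot}(b)]
We use the fact that uniformly close convex functions have close derivatives on average. Continuous forms of this inequality appear, for example, in \citet{dm}.

Fix a corpus in the event of Theorem~\ref{thm:res}. By \eqref{eq:N2}, we have $|\log\hat p-\log q|\le\gamma:=C\eta_Nn$ on all strings of length at most $n$. By Assumption~\ref{as:reset}, the windows of $\mathcal P$ are independent. By compactness there is a constant $b>0$ such that, under any compositional task, each window takes each value with probability at least $b$.

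Fix distinct $\bm y,\bm y'\in\V^s$. Condition on the set of windows that equal $\bm y$ or $\bm y'$, and on the values of all other windows. Let $K$ be the size of this set. The number of windows equal to $\bm y$ is now a sum of $K$ independent Bernoulli variables with parameters in $[b,1-b]$. Its probability mass function $(\omega_j)$ is unimodal, and $\max_j\omega_j\le C/\sqrt{K+1}$.

Let $L(\theta)$ be the likelihood of the other windows. For $0\le j\le K+1$, define
\[
\Lambda(j)=\log\sum_\theta\pi(\theta)L(\theta)\,q(\bm y\mid\theta)^j\,q(\bm y'\mid\theta)^{K+1-j},
\]
and define $\hat\Lambda$ from the prior of $\hat p$. These are log-probabilities of strings of $m+1$ windows, so $|\Lambda-\hat\Lambda|\le\gamma$. Both sequences are convex, with increments at most $\log(1/b)$ in absolute value. Put $\Delta_j=(\Lambda-\hat\Lambda)(j+1)-(\Lambda-\hat\Lambda)(j)$. If the prompt contains $j$ copies of $\bm y$, then
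\begin{equation}\label{eq:Delta}
\Delta_j=\log\frac{q(\bm y\mid\mathcal P)}{\hat p(\bm y\mid\mathcal P)}-\log\frac{q(\bm y'\mid\mathcal P)}{\hat p(\bm y'\mid\mathcal P)} .
\end{equation}
The sequence $(\Delta_j)$ is a difference of two bounded monotone sequences. So both its maximum and its total variation are at most $C$. The total variation of $(\omega_j)$ is at most $2\max_j\omega_j$. Set $\omega_j\Delta_j=0$ outside $0\le j\le K$. Summation by parts gives
\[
\sum_{j=0}^K\omega_j\Delta_j^2=\sum_{j=0}^{K+1}(\Lambda-\hat\Lambda)(j)\,(\omega_{j-1}\Delta_{j-1}-\omega_j\Delta_j)\le\frac{C\gamma}{\sqrt{K+1}} .
\]
The variable $K$ stochastically dominates $\mathrm{Bin}(m,b)$, so $\E(K+1)^{-1/2}\le(bm)^{-1/2}$. The right side of \eqref{eq:Delta} therefore has mean square at most $C\gamma/\sqrt n$.

The log-ratio of two probability vectors takes both a nonnegative and a nonpositive value. Their total variation distance is thus at most the largest absolute value of \eqref{eq:Delta} over all pairs $\bm y,\bm y'$. Summing over the constant number of pairs, we get
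\[
\mathcal R(\hat p;q,\bm\theta)\le C\eta_N\sqrt n+\frac1N\le\frac{C\log^2k}{(\log N)^{3/2}} .
\]
The risk is also at most $1$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:cot}(b)]
Take $Q_0,Q_1$ from Lemma~\ref{lem:pair} with $T=n$ and the choice \eqref{eq:choice}. As before, $G\asymp\eta_Nn$ exceeds any prescribed constant, and the two corpus laws are within $1/6$ in total variation.

Generate $m_0$ of the $m$ windows by task $0$ and the others by task $1$, in any fixed order. Both tasks belong to both supports, so this is a valid compositional task for $Q_0$ and for $Q_1$. By Assumption~\ref{as:reset}, $A(\mathcal P)$ is a sum of $m$ independent variables. They are bounded by $1$ and have variances at least $c$, because the two window laws are distinct and strictly positive.

The mean of $A(\mathcal P)$ is positive for $m_0=0$ and negative for $m_0=m$. It changes by at most $2$ when $m_0$ increases by one. Choose $m_0$ with $|\E A(\mathcal P)|\le1$, and let $G'=\min\{G,\sqrt m\}$. By the Berry--Esseen theorem and Lemma~\ref{lem:tie}(i),
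\[
\P\big(\mathcal P\text{ is steep and }G'/4\le A(\mathcal P)\le G'/2\big)\ge\frac{cG'-C}{\sqrt m}\ge c\min\{1,\eta_N\sqrt n\}.
\]
For each such prompt, Lemma~\ref{lem:pair}(ii) shows that the two predictions are at least $\kappa\delta/4$ apart. The squared distances from any output to the two of them thus sum to at least $(\kappa\delta)^2/32$. Integrate over the prompt, and over the pointwise minimum of the two corpus laws, which has mass at least $5/6$. This gives
\[
\mathcal R(p;Q_0,\bm\theta)+\mathcal R(p;Q_1,\bm\theta)\ge c\min\{1,\eta_N\sqrt n\}=c\min\Big\{1,\frac{\log^2k}{(\log N)^{3/2}}\Big\}.\qedhere
\]
\end{proof}

\end{document}
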